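\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\convp}{\stackrel{p}{\rightarrow}}
\newcommand{\convd}{\stackrel{d}{\rightarrow}}

\title{\textbf{A Short Proof of Double Robustness under Covariate-Induced Dependent Left Truncation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Delayed entry into a cohort favors long event times, and the entry and event times may be dependent through covariates. Wang, Ying and Xu gave an estimator of the mean of a transformed event time that is consistent and asymptotically normal if either the event time model or the truncation model is correct, and efficient if both are. Their proof uses a backwards martingale, a pathwise derivative calculation, a count of the terms in a sixfold sum, and a total variation condition on the nuisance estimators. We give an elementary proof that needs none of these. Two one-line integral identities yield both population double robustness and the efficient influence curve. The product of the two estimation errors is then bounded by a Riemann sum, whose error is small because distribution functions are monotone. The total variation condition and a moment condition drop out of the theorem. The same identities give the expansion of the cross-fitted estimator, and show that its original product rate condition needs one more term.
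\end{abstract}

\section{Introduction}

When subjects join a study some time after the origin of the time scale, those who have already had the event are never seen. A study of aging, for instance, can only recruit people who have lived to the age of recruitment. The classical corrections for such left truncation assume that the entry and event times are independent \citep{woodroofe}, or at least that their joint density factorizes on the observable region \citep{tsai}.

When the factorization holds only given covariates, one may weight by the inverse probability of being sampled \citep{vakulenko}, which requires a correct truncation model. \citet{wyx}, henceforth WYX, found the efficient influence curve (EIC) for this problem and proved that the resulting estimator is doubly robust. Their Theorem 1 is the population statement, and their Theorem 2 gives consistency, asymptotic normality and efficiency. Their Theorem 3 concerns a cross-fitted variant. All our references to WYX are to the arXiv version. Extensions to treatment effects and covariate-dependent censoring are given by \citet{wyx2} and \citet{morenz}.

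The hard step in the asymptotics is a Stieltjes integral of one estimation error against the other. The total variation of the error of a step function estimator need not tend to zero, so the obvious bound fails. WYX assume that the remainder in one of the two linear expansions vanishes in total variation. They substitute both expansions, square the resulting triple sum, and count the terms with nonzero mean. \citet{ying} treats a general class of bilinear estimating functions by the same sixfold expansion. That account is briefer, but it asks for the stronger rate $o(n^{-1/2})$ in total variation. It also discards the first-order effect of nuisance estimation, which in general vanishes only when both models are correct.

We instead cut the time axis into about $n^{1/2}$ cells. Measured on this grid, the variation of the error does tend to zero, and within a cell monotonicity is enough. At the population level we integrate out one time variable at a time, which replaces both the martingale theory and the derivation of the EIC. This proves Theorems 1 and 2 of WYX, without their total variation condition and without their moment condition for $U$-statistics.

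Several ingredients have a history. The bilinear form of the estimating function is used by \citet{ying}, and is the continuous-time counterpart of the mixed bias structure of \citet{rotnitzky}. The link between double robustness and influence curves is discussed by \citet{robins}. For empirical distribution functions, the integral of one error against another goes back to \citet{chernoff}. \citet{gill} controls it through weak convergence of the normalized errors and \citet{dudley} through $p$-variation, neither of which is assumed here. Combining a grid that grows with $n$ with monotonicity is an old device; see \citet{bahadur}. Our last step is the projection of \citet{hoeffding}, which WYX also use.

Section \ref{sec:notation} sets up notation. Section \ref{sec:population} gives the two identities and their consequences for the estimating function and the EIC. Section \ref{sec:estimation} treats the two estimators, and Section \ref{sec:discussion} is a brief discussion. All proofs are in the Supplementary Material that follows the references.

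\section{Notation and Preliminaries}\label{sec:notation}

Write $O=(Q,T,Z)$ for the truncation time, event time and covariates of a subject, who is sampled only if $Q<T$. In the full data, that is, before truncation, $Z$ has law $H$, and given $Z$ the times $T$ and $Q$ have absolutely continuous distribution functions $F_0$ and $G_0$. Put $S_0=1-F_0$. We use $E^*$ for full data expectations and $E$ for observed data expectations. The estimand is $\theta_0=E^*\{\nu(T)\}$ for a bounded function $\nu$. All functions are taken to be jointly measurable, and we usually suppress the argument $Z$.

\begin{assumption}[Conditional quasi-independence]\label{a:qi}
The observed data law is
\[
dP(q,t,z)=\beta^{-1}1(q<t)\,dF_0(t|z)\,dG_0(q|z)\,dH(z),
\]
where $\beta>0$ is the normalizing constant.
\end{assumption}

The next assumption refers to a pair $(F,G)$ of conditional distribution functions, which may be true, misspecified or estimated, and may have jumps. The constants $0<\tau_1<\tau_2<\infty$ and $\delta>0$ are fixed throughout.

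\begin{assumption}[Overlap]\label{a:overlap}
In the full data, $T\ge\tau_1$ and $Q\le\tau_2$. Almost surely, $F=0$ on $[0,\tau_1)$, $G(\tau_2)=1$, $1-F(\tau_2)\ge\delta$ and $G(\tau_1)\ge\delta$.
\end{assumption}

For a right-continuous function $x$ of bounded variation, $x(I)$ is its increment over an interval $I=(s,t]$, and $x\{v\}$ is its jump at $v$. An integral $\int_s^t$ is over $(s,t]$. Given a bounded function $\psi$ and a pair $(F,G)$ with overlap, define
\[
a(t)=\frac{\int_0^{t\wedge\tau_2}\psi\,dF}{1-F(t\wedge\tau_2)},\qquad
w(t)=\frac1{G(t\vee\tau_1)}.
\]
Both have bounded variation, $a=0$ before $\tau_1$, and $w=1$ from $\tau_2$ on. Subscripts and hats on $F$ and $G$ carry over to $a$ and $w$. Finally, let
\[
B(x,y)=x(Q)y(Q)+\int_Q^Tx\,dy,\qquad
C(x,y)=\{\psi(T)+x(T)\}y(T)-\int_Q^Ty\,dx.
\]
For right-continuous $x$ and $y$ of bounded variation, integration by parts reads
\begin{equation}\label{eq:parts}
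\psi(T)y(T)+B(x,y)=C(x,y)+[x,y],\qquad [x,y]=\sum_{Q<v\le T}x\{v\}y\{v\}.
\end{equation}

\section{Identification, Double Robustness and Influence Curve}\label{sec:population}

\subsection{Identification via two integral identities}

The estimating function of WYX, with its martingale integral written out, is
\begin{equation}\label{eq:U}
U_\psi(F,G)=\psi(T)w(T)+B(a,w),\qquad \psi=\nu-\theta.
\end{equation}
Here, as in their proofs, $dG/G^2$ is read as $-d(1/G)$. In the following lemma $z$ is fixed, and $B$ and $C$ are viewed as functions of $(Q,T)=(q,t)$.

\begin{lemma}\label{lem:id}
Let $x$ and $y$ be bounded functions, with $x=0$ on $[0,\tau_1)$ and $y$ equal to a constant $c$ on $(\tau_2,\infty)$.

(a) If $G_0(\tau_1)>0$, then $\int_{q<t}B(x,w_0)\,dG_0(q)=0$ for every $t\ge\tau_1$.

(b) If $S_0(\tau_2)>0$, then $\int_{t>q}C(a_0,y)\,dF_0(t)=c\int\psi\,dF_0$ for every $q\le\tau_2$.
\end{lemma}

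\subsection{Doubly robust estimating function}

Each part of Lemma \ref{lem:id} gives one half of double robustness.

\begin{theorem}[Population double robustness]\label{thm:pop}
Let Assumption \ref{a:qi} hold and let $(F,G)$ satisfy Assumption \ref{a:overlap}. If $F=F_0$ or $G=G_0$, then
\[
E\{U_\psi(F,G)\}=E^*\{\psi(T)\}/\beta
\]
for every bounded $\psi$. In particular, $U_{\nu-\theta_0}(F,G)$ has mean zero and $U_1(F,G)$ has mean $1/\beta$.
\end{theorem}

\subsection{Efficient influence curve}

As in WYX, regular submodels are obtained by letting the three factors in Assumption \ref{a:qi} depend smoothly on a real parameter. A mean-zero, square-integrable $\varphi$ is an influence curve if the derivative of the estimand along each submodel is the covariance of $\varphi$ with the score. It is the EIC if it also lies in the closed linear span of the scores, and $E(\varphi^2)$ is then the efficiency bound \citep{bickel}.

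\begin{proposition}[Efficient influence curve]\label{prop:eic}
In the model of Assumption \ref{a:qi}, at a law where $(F_0,G_0)$ satisfies Assumption \ref{a:overlap}, the EIC is $\varphi=\beta\,U_{\nu-\theta_0}(F_0,G_0)$.
\end{proposition}

\section{Estimation}\label{sec:estimation}

\subsection{Estimating equation}

Let $P_n$ denote the average over independent observations $O_1,\dots,O_n$ from $P$, and let $\hat F$ and $\hat G$ be computed from these same observations. Because $U_\psi$ is linear in $\psi$, the root $\hat\theta_{dr}$ of $P_nU_{\nu-\theta}(\hat F,\hat G)=0$ satisfies
\begin{equation}\label{eq:ratio}
\hat\theta_{dr}-\theta_0=\frac{P_nU_{\nu-\theta_0}(\hat F,\hat G)}{P_nU_1(\hat F,\hat G)}.
\end{equation}
The variance estimator of WYX is $\hat\sigma^2=P_n\{U_{\nu-\hat\theta_{dr}}(\hat F,\hat G)^2\}/\{P_n\hat w(T)\}^2$.

\subsection{Model double robustness under asymptotic linearity}

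Write $\|x\|=\sup_{t\in[\tau_1,\tau_2]}|x(t)|$. For a random function $X(t,z)$, let $\|X\|_{\sup,2}^2=\max_{i\le n}E\|X(\cdot,Z_i)\|^2$. The covariate here is a sample value, as it is in the proofs of WYX. The maximum is redundant for estimators that are symmetric in the observations.

\begin{assumption}[Uniform convergence]\label{a:conv}
For some conditional distribution functions $F_*$ and $G_*$, $\|\hat F-F_*\|_{\sup,2}+\|\hat G-G_*\|_{\sup,2}=o(1)$.
\end{assumption}

\begin{assumption}[Asymptotic linearity]\label{a:lin}
For $t\in[\tau_1,\tau_2]$,
\begin{align*}
\hat F(t|z)-F_*(t|z)&=\frac1n\sum_{j=1}^n\xi_1(t,z,O_j)+R_1(t,z),\\
\hat G(t|z)-G_*(t|z)&=\frac1n\sum_{j=1}^n\xi_2(t,z,O_j)+R_2(t,z),
\end{align*}
where $\xi_1(t,z,O)$ and $\xi_2(t,z,O)$ have mean zero for each $(t,z)$, and $\|R_1\|_{\sup,2}+\|R_2\|_{\sup,2}=o(n^{-1/2})$.
\end{assumption}

\begin{theorem}[Model double robustness]\label{thm:model}
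Let Assumptions \ref{a:qi} and \ref{a:conv} hold, let $\nu$ have bounded variation on $[\tau_1,\tau_2]$, and let $(F_0,G_0)$, $(F_*,G_*)$ and $(\hat F,\hat G)$ satisfy Assumption \ref{a:overlap}. Suppose that $F_*=F_0$ or $G_*=G_0$. Then:

(i) $\hat\theta_{dr}\convp\theta_0$;

(ii) under Assumption \ref{a:lin}, $n^{1/2}(\hat\theta_{dr}-\theta_0)\convd N(0,\sigma^2)$ for some $\sigma^2<\infty$. If both $F_*=F_0$ and $G_*=G_0$, then $\sigma^2$ is the efficiency bound $E(\varphi^2)$, and $\hat\sigma^2\convp\sigma^2$.
\end{theorem}

\begin{remark}
WYX assume in addition that $R_1$ or $R_2$ tends to zero in total variation, and that two $U$-statistic kernels are square integrable (their Assumptions 5 and 8). We need neither. We have also written out two conditions that they use tacitly: their proof integrates by parts against $d\nu$, and it bounds $1/\hat G$ and $1/(1-\hat F)$ by constants. Section \ref{sec:conditions} shows that part (i) is false if either condition is deleted, and that the bounds on $1/\hat G$ and $1/(1-\hat F)$ can be deleted in part (ii).
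\end{remark}

\subsection{Rate double robustness with cross-fitting}

Split the sample into a fixed number of folds, of sizes $n_k$. Define $\hat\theta_{cf}$ and $\hat\sigma_{cf}^2$ as above, but for observations in fold $k$ use estimates $(\hat F_k,\hat G_k)$ computed from the other folds. Let $E_\dagger$ integrate over a new observation with the estimates held fixed, and let $\|X\|_\dagger^2=EE_\dagger\|X(\cdot,Z)\|^2$. With $\psi=\nu-\theta_0$, put
\[
b_n=\sum_k\frac{n_k}{n}\,E_\dagger B(\hat a_k-a_0,\hat w_k-w_0).
\]

\begin{theorem}[Rate double robustness]\label{thm:rate}
Let Assumption \ref{a:qi} hold, let $\nu$ have bounded variation on $[\tau_1,\tau_2]$, and let $(F_0,G_0)$ and each $(\hat F_k,\hat G_k)$ satisfy Assumption \ref{a:overlap}. Suppose that $\|\hat F_k-F_0\|_\dagger+\|\hat G_k-G_0\|_\dagger=o(1)$ for each $k$. Then:

(i) $\hat\theta_{cf}\convp\theta_0$ and $\hat\sigma^2_{cf}\convp E(\varphi^2)$;

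(ii) $\hat\theta_{cf}-\theta_0=P_n\varphi+\{\beta+o_p(1)\}b_n+o_p(n^{-1/2})$. Hence $n^{1/2}(\hat\theta_{cf}-\theta_0)\convd N\{0,E(\varphi^2)\}$ if $b_n=o_p(n^{-1/2})$.
\end{theorem}

\begin{remark}\label{rem:boundary}
The product rate condition of WYX (their Assumption 7) bounds the integral in $B(\hat a_k-a_0,\hat w_k-w_0)$, but not the term at $Q$. Their Theorem 3(ii) is false as stated for this reason, as Section \ref{sec:conditions} shows by example. By Theorem \ref{thm:rate} and the Cauchy--Schwarz inequality, it becomes true on adding $\|\hat F_k-F_0\|_\dagger\|\hat G_k-G_0\|_\dagger=o(n^{-1/2})$. A condition of this kind is already present in the later paper of \citet{wyx2}.
\end{remark}

\section{Discussion}\label{sec:discussion}

Total variation conditions have been regarded as the price of having two nuisance parameters that both depend on time \citep{wyx,ying}. For model double robustness under left truncation they are unnecessary, because the nuisance estimators are monotone. To apply Theorem \ref{thm:model} to a new working model, its linear expansion need only be checked in the supremum norm. We have not treated right censoring, where the estimated censoring distribution would contribute further terms.

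\begin{thebibliography}{99}

\bibitem[Bahadur(1966)]{bahadur}
Bahadur, R. R. (1966). A note on quantiles in large samples. \emph{Ann. Math. Statist.} 37, 577--580.

\bibitem[Bickel et al.(1993)]{bickel}
Bickel, P. J., C. A. J. Klaassen, Y. Ritov, and J. A. Wellner (1993). \emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press.

\bibitem[Chernoff and Savage(1958)]{chernoff}
Chernoff, H. and I. R. Savage (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. \emph{Ann. Math. Statist.} 29, 972--994.

\bibitem[Chernozhukov et al.(2018)]{dml}
Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} 21, C1--C68.

\bibitem[Dudley(1992)]{dudley}
Dudley, R. M. (1992). Fr\'echet differentiability, $p$-variation and uniform Donsker classes. \emph{Ann. Probab.} 20, 1968--1982.

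\bibitem[Gill(1989)]{gill}
Gill, R. D. (1989). Non- and semi-parametric maximum likelihood estimators and the von Mises method (Part 1). \emph{Scand. J. Statist.} 16, 97--128.

\bibitem[Hoeffding(1948)]{hoeffding}
Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 293--325.

\bibitem[Morenz et al.(2024)]{morenz}
Morenz, E. R., C. J. Wolock, and M. Carone (2024). Debiased machine learning for counterfactual survival functionals based on left-truncated right-censored data. arXiv:2411.09017.

\bibitem[Robins and Rotnitzky(2001)]{robins}
Robins, J. M. and A. Rotnitzky (2001). Comment on ``Inference for semiparametric models: some questions and an answer''. \emph{Statist. Sinica} 11, 920--936.

\bibitem[Rotnitzky et al.(2021)]{rotnitzky}
Rotnitzky, A., E. Smucler, and J. M. Robins (2021). Characterization of parameters with a mixed bias property. \emph{Biometrika} 108, 231--238.

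\bibitem[Tsai(1990)]{tsai}
Tsai, W.-Y. (1990). Testing the assumption of independence of truncation time and failure time. \emph{Biometrika} 77, 169--177.

\bibitem[Vakulenko-Lagun et al.(2022)]{vakulenko}
Vakulenko-Lagun, B., J. Qian, S. H. Chiou, N. Wang, and R. A. Betensky (2022). Nonparametric estimation of the survival distribution under covariate-induced dependent truncation. \emph{Biometrics} 78, 1390--1401.

\bibitem[Wang et al.(2024a)]{wyx}
Wang, Y., A. Ying, and R. Xu (2024a). Doubly robust estimation under covariate-induced dependent left truncation. \emph{Biometrika} 111, 789--808. Cited from arXiv:2208.06836.

\bibitem[Wang et al.(2024b)]{wyx2}
Wang, Y., A. Ying, and R. Xu (2024b). A liberating framework from truncation and censoring, with application to learning treatment effects. arXiv:2411.18879.

\bibitem[Woodroofe(1985)]{woodroofe}
Woodroofe, M. (1985). Estimating a distribution function with truncated data. \emph{Ann. Statist.} 13, 163--177.

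\bibitem[Ying(2023)]{ying}
Ying, A. (2023). Asymptotic theory for doubly robust estimators with continuous-time nuisance parameters. arXiv:2302.06739.

\end{thebibliography}

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary Material}

Section \ref{sec:popproofs} proves the population results and Section \ref{sec:asymptotics} the asymptotic ones. Section \ref{sec:conditions} deals with conventions at jumps and gives the examples announced in the remarks.

\section{Double robustness and the EIC}\label{sec:popproofs}

\begin{proof}[Proof of Lemma \ref{lem:id}]
(a) By Fubini's theorem and the product rule, the integral is
\[
\int_0^tx\,(w_0\,dG_0+G_0\,dw_0)=\int_0^tx\,d(G_0w_0).
\]
This vanishes because $x=0$ before $\tau_1$, while $G_0w_0$ is continuous and equals $1$ from $\tau_1$ on.

(b) In the same way, the integral is
\[
\int_q^\infty y\,\{(\psi+a_0)\,dF_0-S_0\,da_0\}=\int_q^\infty y\,\{\psi\,dF_0-d(S_0a_0)\}.
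\]
The measure in braces vanishes on $[0,\tau_2]$ by the definition of $a_0$. Its total mass is $\int\psi\,dF_0$, because $S_0a_0$ is zero at $0$ and at $\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pop}]
Since $a_0$ is continuous, \eqref{eq:parts} gives $U_\psi(F_0,G)=C(a_0,w)$. Lemma \ref{lem:id}, with $x=a$ when $G=G_0$ and with $y=w$ when $F=F_0$, therefore gives respectively
\begin{equation}\label{eq:marginals}
\int_{q<t}U_\psi(F,G_0)\,dG_0(q)=\psi(t),\qquad
\int_{t>q}U_\psi(F_0,G)\,dF_0(t)=\int\psi\,dF_0.
\end{equation}
Integrate the first identity against $dF_0\,dH$ and the second against $dG_0\,dH$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:eic}]
Let $\psi=\nu-\theta_0$, so that $E(\varphi)=0$. Along a submodel, let $s_1(t,z)$ be the score of $dF\,dH$ and $s_2(q,z)$ the score of $dG$. Then $\int s_2\,dG_0=0$, the observed data score is $s_1+s_2$ minus a constant, and the estimand has derivative $E^*(\psi s_1)$. By \eqref{eq:marginals},
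\[
E(\varphi s_1)=E^*(\psi s_1),\qquad
E(\varphi s_2)=\int\Big(\int\psi\,dF_0\Big)\Big(\int s_2\,dG_0\Big)dH=0.
\]
So $\varphi$ is an influence curve. As WYX observe, writing $\int_Q^T=\int_0^T-\int_0^Q$ splits $\varphi$ into a bounded function of $(T,Z)$ plus a bounded function of $(Q,Z)$. Hence $dP_\epsilon\propto e^{\epsilon\varphi}dP$ keeps the product form of Assumption \ref{a:qi}. This submodel has score $\varphi$, so $\varphi$ is the EIC.
\end{proof}

\section{Asymptotics}\label{sec:asymptotics}

\subsection{Comparing two pairs of nuisance functions}

Below, $\lesssim$ hides a constant that depends only on $\nu$ and $\delta$, and $\psi$ is $\nu-\theta_0$ or $1$. To lighten the notation we take $\nu$ left-continuous, as are $1(t>t_0)$ and $\min(t,t_0)$. Section \ref{sec:conditions} removes this convention.

Let $(\hat F,\hat G)$ and $(F_*,G_*)$ satisfy Assumption \ref{a:overlap}, and write $\Delta F=\hat F-F_*$, $\Delta a=\hat a-a_*$, and so on. Bilinearity of $B$ and \eqref{eq:parts} give
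\begin{equation}\label{eq:decomp}
U_\psi(\hat F,\hat G)-U_\psi(F_*,G_*)=B(\Delta a,w_*)+C(a_*,\Delta w)+W,
\end{equation}
where $W=B(\Delta a,\Delta w)+[a_*,\Delta w]$.

On $[\tau_1,\tau_2]$ we have $\int_0^t\psi\,dF=\psi(t)F(t)-\int_{[\tau_1,t)}F\,d\psi$. Subtracting fractions therefore gives, on that interval,
\begin{equation}\label{eq:linearize}
\Delta a=(\dot a\,\Delta F)\Big(1+\frac{\Delta F}{1-\hat F}\Big),\qquad
\Delta w=(\dot w\,\Delta G)\Big(1-\frac{\Delta G}{\hat G}\Big),
\end{equation}
with the linear maps
\[
(\dot af)(t)=\frac{\{\psi(t)+a_*(t)\}f(t)-\int_{[\tau_1,t)}f\,d\psi}{1-F_*(t)},\qquad
(\dot wg)(t)=-\frac{g(t)}{G_*(t)^2}.
\]
We set $\dot af=\dot wg=0$ outside $[\tau_1,\tau_2]$. For any pair with overlap, the product rule gives
\begin{equation}\label{eq:monotone}
|da|\lesssim dF,\qquad |dw|\lesssim dG.
\end{equation}
So every term on the right of \eqref{eq:decomp} is $\lesssim\|\Delta a\|+\|\Delta w\|$, and by \eqref{eq:linearize},
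\begin{equation}\label{eq:lipschitz}
|U_\psi(\hat F,\hat G)-U_\psi(F_*,G_*)|\lesssim\|\Delta F\|+\|\Delta G\|.
\end{equation}

\subsection{Proofs}

\begin{proof}[Proof of Theorem \ref{thm:model}]
(i) By \eqref{eq:lipschitz}, Assumption \ref{a:conv}, the law of large numbers and Theorem \ref{thm:pop}, the numerator of \eqref{eq:ratio} tends in probability to $0$ and the denominator to $1/\beta$. This proves consistency.

From now on $\psi=\nu-\theta_0$. All terms being bounded, the same argument gives
\[
\hat\sigma^2\convp E\{U_\psi(F_*,G_*)^2\}/\{Ew_*(T)\}^2.
\]
This limit is $E(\varphi^2)$ when both models are correct, since $Ew_0(T)=1/\beta$.

\medskip
(ii) We expand \eqref{eq:decomp} at the observation $O_1=(Q,T,Z_1)$. The same bounds hold, uniformly, at every $O_i$. Let $E_1$ denote expectation given $O_1$.

\medskip\noindent
\emph{Step 1: pointwise bounds.} Fix for a moment one $n\ge2$ with $\|R_1\|_{\sup,2}<\infty$. For all $t\in[\tau_1,\tau_2]$,
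\[
\Big|\sum_{j=1}^n\xi_1(t,Z_1,O_j)\Big|\le n\{1+\|R_1(\cdot,Z_1)\|\}.
\]
Integrate out all observations but $O_1$, and then all but $O_1$ and $O_2$. As $\xi_1$ has mean zero, this shows that $\xi_1(t,Z_1,O_1)$ and $\xi_1(t,Z_1,O_2)$ are bounded, uniformly in $t$, by a square-integrable variable. The same holds for $\xi_2$. We may thus move the term $j=1$ of Assumption \ref{a:lin} into the remainder:
\begin{equation}\label{eq:loo}
\Delta F(t)=\frac1n\sum_{j\ne1}\xi_1(t,Z_1,O_j)+r_1(t),\qquad
\Delta G(t)=\frac1n\sum_{j\ne1}\xi_2(t,Z_1,O_j)+r_2(t),
\end{equation}
with $E\|r_1\|^2+E\|r_2\|^2=o(1/n)$. Given $O_1$, the summands are independent and centered. Hence there are functions $\gamma_n$ and $\rho_n$ of $O_1$ such that, for $x=\Delta F,\Delta G$ and all $t\in[\tau_1,\tau_2]$,
\begin{equation}\label{eq:pointwise}
E_1\{x(t)^2\}\le\gamma_n,\quad |E_1x(t)|\le\rho_n,\qquad
E\gamma_n=O(1/n),\quad E\rho_n=o(n^{-1/2}).
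\end{equation}
By Minkowski's inequality and \eqref{eq:linearize}, also $E_1\{x(t)^2\}\lesssim\gamma_n$ for $x=\dot a\Delta F,\ \dot w\Delta G,\ \Delta a,\ \Delta w$.

\medskip\noindent
\emph{Step 2: the product term.} We show that $E|W|=o(n^{-1/2})$. Let $J=[Q\vee\tau_1,T\wedge\tau_2]$. For real $s$, let $\kappa(s)$ be the smallest $t\in J$ with $F_0(t)+G_0(t)\ge s$, or the right endpoint of $J$ if there is none. Fix $c>0$, put $m=\lceil cn^{1/2}\rceil$, and let $V$ be uniform on $(0,1)$ and independent of the data. Define
\[
t_l=\kappa\{(l-V)/m\}\quad(0\le l\le2m+1),\qquad I_l=(t_{l-1},t_l]\quad(1\le l\le 2m+1).
\]
The cells $I_l$ partition $(Q\vee\tau_1,T\wedge\tau_2]$, which carries all the mass of $d\Delta w$ in $(Q,T]$. By continuity, $F_0(I_l)+G_0(I_l)\le1/m$. The grid depends only on $(O_1,V)$, so Step 1 applies at the grid points, conditionally on $(O_1,V)$.

The increments of the errors over this grid are small:
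\begin{equation}\label{eq:increments}
E\sum_l\{\Delta F(I_l)^2+\Delta G(I_l)^2\}=o(m/n).
\end{equation}
Indeed, let $X(s)=\xi_1\{\kappa(s),Z_1,O_2\}$. Using \eqref{eq:loo} and averaging over $V$,
\[
E\sum_l\Delta F(I_l)^2\lesssim\frac mn\,E\int_0^3\{X(s)-X(s-1/m)\}^2\,ds+m\,E\|r_1\|^2.
\]
The function $X$ does not depend on $n$ and has a square-integrable bound. So the expected integral tends to zero, by continuity of translation in $L^2$ and dominated convergence. The same argument applies to $\Delta G$, and \eqref{eq:increments} follows.

Now replace the integral in $W$ by its Riemann sum. By \eqref{eq:monotone}, the variations of $\Delta a$ and $a_*$ over $I_l$ are $\lesssim(\hat F+F_*)(I_l)$, and that of $\Delta w$ is $\lesssim(\hat G+G_*)(I_l)$. The product of these two bounds controls both the Riemann error and the common jumps in $I_l$. Thus
\[
|W|\lesssim|\Delta a(Q)\Delta w(Q)|+\sum_l|\Delta a(t_l)\,\Delta w(I_l)|+\sum_l(\hat F+F_*)(I_l)\,(\hat G+G_*)(I_l)=:W_1+W_2+W_3.
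\]
Step 1 gives $EW_1=O(1/n)$. For $W_2$, the identity $w(I_l)=-G(I_l)w(t_{l-1})w(t_l)$, applied to $\hat G$ and to $G_*$, gives
\[
|\Delta w(I_l)|\lesssim|\Delta G(I_l)|+G_*(I_l)\{|\Delta w(t_{l-1})|+|\Delta w(t_l)|\}.
\]
By the Cauchy--Schwarz inequality, Step 1, \eqref{eq:increments} and $\sum_lG_*(I_l)\le1$,
\[
EW_2\lesssim(mE\gamma_n)^{1/2}\{o(m/n)\}^{1/2}+E\gamma_n=o(m/n).
\]
Finally, multiply out
\[
W_3=\sum_l\{2F_*(I_l)+\Delta F(I_l)\}\{2G_*(I_l)+\Delta G(I_l)\}.
\]
One of $F_*$ and $G_*$ is correct, so $\sum_lF_*(I_l)G_*(I_l)\le1/m$. Each of the two mixed sums has conditional mean at most $4\rho_n$ by \eqref{eq:pointwise}, and the last sum is covered by \eqref{eq:increments}. Hence
\[
EW_3\le4/m+8E\rho_n+o(m/n).
\]
Altogether $\limsup_n n^{1/2}E|W|\lesssim1/c$. Since $c$ is arbitrary, $E|W|=o(n^{-1/2})$.

\medskip\noindent
\emph{Step 3: the linear terms.} The first two terms on the right of \eqref{eq:decomp} integrate $\Delta a$ and $\Delta w$ over $[\tau_1,\tau_2]$ against signed measures that are determined by $O_1$ and have total variation $\lesssim1$. By \eqref{eq:linearize} and Step 1, replacing $\Delta a$ and $\Delta w$ by $\dot a\Delta F$ and $\dot w\Delta G$ costs $O(1/n)$ in mean absolute value. Dropping $r_1$ and $r_2$ from \eqref{eq:loo} then costs $o(n^{-1/2})$. Averaging over the observations, we obtain
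\[
P_nU_\psi(\hat F,\hat G)=P_nU_\psi(F_*,G_*)+\frac1{n^2}\sum_{i\ne j}h(O_i,O_j)+o_p(n^{-1/2}),
\]
where, with $B$ and $C$ evaluated at $O_1$,
\[
h(O_1,O_2)=B\{\dot a\,\xi_1(\cdot,Z_1,O_2),\,w_*\}+C\{a_*,\,\dot w\,\xi_2(\cdot,Z_1,O_2)\}.
\]
By Step 1, $h$ is square integrable and $E_1h(O_1,O_2)=0$. Put $\bar h(o)=E\{h(O,o)\}$, so that $E\bar h(O)=0$. The variables $h(O_i,O_j)-\bar h(O_j)$ have mean zero given either argument, and so are uncorrelated for distinct sets $\{i,j\}$. Their sum is therefore $O_p(n)$, and
\[
P_nU_\psi(\hat F,\hat G)=P_n\{U_\psi(F_*,G_*)+\bar h\}+o_p(n^{-1/2}).
\]
Theorem \ref{thm:pop}, the central limit theorem and \eqref{eq:ratio} now give asymptotic normality, with
\[
\sigma^2=\beta^2E[\{U_\psi(F_*,G_*)+\bar h\}^2].
\]
If both models are correct, Lemma \ref{lem:id} applies to the two terms of $h$, with $y=0$ after $\tau_2$, and gives $\bar h=0$. Then $\sigma^2=E(\varphi^2)$, which is the efficiency bound by Proposition \ref{prop:eic}.
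\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Take $(F_*,G_*)=(F_0,G_0)$. Part (i) is proved as in Theorem \ref{thm:model}(i). For (ii) we use the usual cross-fitting argument \citep{dml}. Let $D_k=U_\psi(\hat F_k,\hat G_k)-U_\psi(F_0,G_0)$, with $\psi=\nu-\theta_0$. Given the other folds, the sum of $n^{-1/2}\{D_k(O_i)-E_\dagger D_k\}$ over fold $k$ has mean zero and variance at most $E_\dagger D_k^2$. This is $o_p(1)$ by \eqref{eq:lipschitz}. By \eqref{eq:decomp}, Lemma \ref{lem:id} and the continuity of $a_0$,
\[
E_\dagger D_k=E_\dagger B(\hat a_k-a_0,\hat w_k-w_0).
\]
So the cross-fitted numerator in \eqref{eq:ratio} is $P_n\varphi/\beta+b_n+o_p(n^{-1/2})$, while the denominator tends to $1/\beta$.
\end{proof}

\section{Conventions and examples}\label{sec:conditions}

\subsection{Conventions}

\emph{Left-continuity of $\nu$.} A function of bounded variation differs from its left-continuous version at countably many points $s\in(\tau_1,\tau_2]$, by absolutely summable amounts $c_s$. This adds $\sum_{s\le t}c_s\{f(s)-f(s-)\}$ to the numerator of $\dot af$. The proofs are unchanged once \eqref{eq:loo} is extended to $t=s-$. By \eqref{eq:loo}, uniformly in $t$ and $t'$,
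\[
E\{\xi_1(t,Z_1,O_2)-\xi_1(t',Z_1,O_2)\}^2\lesssim nE\{\Delta F(t)-\Delta F(t')\}^2+o(1).
\]
Let $t,t'\uparrow s$ and then $n\to\infty$. This shows that $\xi_1$ has a left limit in mean square, with the same bound and with conditional mean zero. So \eqref{eq:loo} passes to the limit.

\medskip\noindent
\emph{Jumps of $\hat G$.} If $G_*$ is continuous, Theorem \ref{thm:model} also holds when $d\hat w$ is replaced by $-d\hat G/\hat G^2$ on $(\tau_1,\tau_2]$, and $(Q,T]$ by $[Q,T)$. The change in $U_\psi$ is bounded by a constant times $\sum_{v\in\cup_l I_l}\hat G\{v\}^2$ plus the jumps of $\hat G$ at those of $Q$ and $T$ that lie in $(\tau_1,\tau_2]$. Each jump in $(\tau_1,\tau_2]$ is at most $2\|\Delta G\|$, which suffices for (i). For (ii), $E_1\hat G\{v\}\le2\rho_n$ by \eqref{eq:pointwise}. Moreover, building the grid from $G_*$ instead of $F_0+G_0$ gives $E\sum_l\hat G(I_l)^2\le2/m+o(m/n)$. The change is therefore $o(n^{-1/2})$ in mean absolute value.

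\medskip\noindent
\emph{Lower bounds on the estimates in Theorem \ref{thm:model}(ii).} The derivation of \eqref{eq:loo} did not use the bounds $1-\hat F(\tau_2)\ge\delta$ and $\hat G(\tau_1)\ge\delta$. For fixed $t$, the sums in \eqref{eq:loo}, multiplied by $n^{1/2}$, converge in distribution by the central limit theorem given $Z_1$. Their second moments converge to those of the limits. Hence $n\Delta F(\tau_2)^2$ and $n\Delta G(\tau_1)^2$ are uniformly integrable, and the two bounds, with $\delta/2$ in place of $\delta$, fail at $Z_i$ with probability $o(1/n)$. Replace $(\hat F,\hat G)$ by $(F_*,G_*)$ at each $z$ where they fail. This preserves Assumptions \ref{a:conv} and \ref{a:lin}, and changes $\hat\theta_{dr}$ and $\hat\sigma^2$ with probability $o(1)$. So part (ii) holds without these bounds.

\subsection{Examples}

In the full data let $Q$ and $T$ be independent and uniform on $(0,3)$ and $(1,5)$. Take $\tau_1=1$, $\tau_2=3$ and $\delta=1/4$. Then $\beta=5/6$.

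\medskip\noindent
\emph{Boundedness of $\nu$ is not enough.} Let $\nu$ be the indicator of the rationals, so that $\theta_0=0$. Take $\hat F(t)=F_0(\lfloor nt\rfloor/n)$ and $\hat G=G_*=1$ on $[0,\infty)$. Assumptions \ref{a:conv} and \ref{a:lin} hold with $F_*=F_0$ and $\xi_1=\xi_2=R_2=0$. Yet
\[
\hat\theta_{dr}=1-\big[P_n\{1-\hat F(Q)\}^{-1}\big]^{-1}\convp1-\beta=1/6.
\]

\medskip\noindent
\emph{Part (i) of Theorem \ref{thm:model} needs overlap of the estimates.} Let $\nu(t)=1(t>3)$, so that $\theta_0=1/2$, and add an independent continuous covariate. Let $\hat F=F_*$ vanish on $[0,3]$. Let $\hat G=G_0$, except at the covariate value of the subject with the smallest $T_i$, where $\hat G=n^{-2}$ on $[0,3)$. Assumption \ref{a:conv} holds with $G_*=G_0$. But that subject receives almost all the weight, and $\hat\theta_{dr}\convp0$.

\medskip\noindent
\emph{The term at $Q$ in Remark \ref{rem:boundary} is needed.} Again let $\nu(t)=1(t>3)$, now without covariates. Put $\epsilon=n^{-1/8}/4$ and $u(t)=\max\{(t-1)(2-t),0\}$. In every fold take
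\[
\hat F=F_0+\epsilon u,\qquad
\frac1{\hat G(t)}=\frac1{G_0(t)}+\epsilon\min(1,3-t)\quad(0<t\le3).
\]
These are continuous distribution functions that satisfy Assumption \ref{a:overlap} and converge uniformly to the truth. On $[0,3]$,
\[
\hat a-a_0=-\frac{\epsilon u}{2(1-\hat F)(1-F_0)}\le-\frac{\epsilon u}2.
\]
This difference vanishes outside $[1,2]$, while $\hat w-w_0$ equals the constant $\epsilon$ on $[1,2]$. Hence $\int_Q^T(\hat a-a_0)\,d(\hat w-w_0)=0$ for every observation, and the product rate condition of WYX holds. However,
\[
b_n=\epsilon E\{(\hat a-a_0)(Q)\}\le-\frac{E\{u(Q)\}}{32}\,n^{-1/4},\qquad E\{u(Q)\}>0.
\]
By Theorem \ref{thm:rate}(ii), $n^{1/2}(\hat\theta_{cf}-\theta_0)\to-\infty$ in probability.

\end{document}
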